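# Monadic Datalog Containment on Trees with Near and Far Axes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the containment problem for monadic datalog on finite unranked labeled trees for all sets of nine standard axes that include *child*, or both *firstchild* and *nextsibling*. The problem is 2EXPTIME-complete if the set contains a *far* axis (*descendant*, *descendant-or-self*, *following* or *document order*), and EXPTIME-complete otherwise. If each rule has at most $k$ far atoms on cycles, containment is decidable in time $2^{n^{O(k+1)}}$. For *child* together with any far axis, the exponent $O(k+1)$ is optimal up to a constant factor, without complexity-theoretic assumptions. For these axes and unbounded $k$, even emptiness is 2EXPTIME-hard, which settles a problem left open by Frochaux and Schweikardt.

## 1 Introduction

The complexity of the query containment problem (QCP) for monadic datalog on trees depends on the axes that the queries may use. Gottlob and Koch [7] proved decidability and EXPTIME-hardness. Frochaux, Grohe and Schweikardt [5] obtained EXPTIME-completeness for *firstchild*, *nextsibling* and *child*, and a 2EXPTIME upper bound when *descendant* is added. Building on Björklund, Martens and Schwentick [2], Frochaux and Schweikardt [6] matched the latter bound for schemas containing both *child* and *descendant*. They also proved emptiness 2EXPTIME-hard on ranked trees. On unranked trees they left emptiness open between EXPTIME and 2EXPTIME, both for these two axes and for their extension by *firstchild* and *nextsibling*. Related validity problems are studied in [1].

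We strengthen the upper bounds of [5] and the lower bounds of [6].

* The EXPTIME bound extends to unrestricted use of the transitive sibling axes. It also allows all far axes, provided that only a bounded number $k$ of far atoms per rule lie on cycles. Both upper bounds of [5] are special cases of our bound $2^{n^{O(k+1)}}$.
* For *child* and any far axis, time $2^{n^{\Omega(k)}}$ is necessary.
* For *child* and any far axis, emptiness is 2EXPTIME-hard on unranked trees. This closes the gap in [6].
* Containment is also 2EXPTIME-hard without *child*, namely for *firstchild*, *nextsibling* and any far axis.

Section 2 introduces the notation and the known results that we use. Section 3 states the theorems, outlines the methods and names their sources. The appendix contains the full proofs.

## 2 Trees, Axes and Monadic Datalog

**Trees.** Unless stated otherwise, trees are finite, non-empty, unranked and ordered. Each node has one label from a finite alphabet $\Sigma$. The unary predicates are $\mathsf{label}_\alpha$ for $\alpha\in\Sigma$, $\mathsf{root}$, $\mathsf{leaf}$ and $\mathsf{ls}$ (last sibling).

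**Axes.** The *near* axes are $\mathsf{child}$, $\mathsf{fc}$ (first child), $\mathsf{ns}$ (next sibling), and the transitive and reflexive-transitive closures $\mathsf{ns}^+$ and $\mathsf{ns}^*$. The *far* axes are:

* $\mathsf{desc}=\mathsf{child}^+$ and $\mathsf{dos}=\mathsf{child}^*$;
* $\mathsf{foll}$, where $\mathsf{foll}(x,y)$ means $\exists x'\exists y'\,(\mathsf{dos}(x',x)\wedge\mathsf{ns}^+(x',y')\wedge\mathsf{dos}(y',y))$;
* the strict document order $\mathsf{doc}=\mathsf{desc}\cup\mathsf{foll}$.

**Schemas.** Let $\tau_{\rm all}$ consist of these nine axes and $\mathsf{root},\mathsf{leaf},\mathsf{ls}$. Label predicates are always available. As in [5], put
$$\tau_u=\{\mathsf{child}\},\qquad \tau_o=\{\mathsf{fc},\mathsf{ns}\},\qquad \tau_{GK}^{\mathsf{child}}=\{\mathsf{fc},\mathsf{ns},\mathsf{child},\mathsf{root},\mathsf{leaf},\mathsf{ls}\}.$$
A schema $\tau\subseteq\tau_{\rm all}$ is *admissible* if it contains $\tau_u$ or $\tau_o$. Queries over $\{\mathsf{child},\mathsf{desc},\mathsf{dos},\mathsf{root},\mathsf{leaf}\}$ ignore the sibling order, so our results about them also hold on unordered trees.

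**Queries.** An mDatalog$(\tau)$-query $Q$ is a datalog program over $\tau$ with unary intensional predicates, one of which is designated. The value of that predicate in the least model over a tree $T$ is $Q(T)$. Read as a *Boolean* query, $Q$ accepts $T$ if the root lies in $Q(T)$. It is *empty* if it accepts no tree. A predicate without rules is made intensional by the rule $X(x)\leftarrow X(x)$.

**Far-width.** The graph of a rule is the undirected multigraph on its variables with one edge per binary atom. Loops and parallel edges count as cycles. An atom is *critical* if it uses a far axis and lies on a cycle. The *far-width* of a query is the largest number of critical atoms in one of its rules.

**Known results.** Besides the deterministic time hierarchy theorem, we use the following.

* **(K1)** [5, Theorem 1 and Corollary 2] The QCP is EXPTIME-hard for Boolean mDatalog$(\tau_u)$ and for Boolean mDatalog$(\tau_o)$.
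* **(K2)** [5, Theorem 3] The QCP for unary mDatalog$(\tau_{GK}^{\mathsf{child}})$ is in EXPTIME. The Boolean case follows by intersecting the query predicates with $\mathsf{root}$.
* **(K3)** [3] Let $S(m)=m^\kappa$ for an integer $\kappa\ge1$, or $S(m)=2^{f(m)}$ for a polynomial $f(m)\geq m$. Every language in $\mathrm{DTIME}(2^{S(m)})$ is accepted by a one-tape alternating Turing machine that stays within the first $S(m)+1$ cells.

## 3 Query Containment with Near and Far Axes

For unary queries, $Q_1\subseteq Q_2$ means that $Q_1(T)\subseteq Q_2(T)$ for all $\Sigma$-labeled trees $T$. For Boolean queries, it means that $Q_2$ accepts every tree that $Q_1$ accepts.

> **QCP for mDatalog$(\tau)$**
>
> *Input:* An alphabet $\Sigma$ and mDatalog$(\tau)$-queries $Q_1,Q_2$, both unary or both Boolean.
>
> *Question:* Does $Q_1\subseteq Q_2$ hold?

Emptiness is the special case in which $Q_2$ is a fixed empty query. Our first theorem shows that this case is already hard.

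**Theorem 1.** *Let $F$ be a far axis. Emptiness of Boolean queries is 2EXPTIME-hard*

*(a) for mDatalog$(\{\mathsf{child},F\})$ over a three-letter alphabet, and*

*(b) for mDatalog$(\{\mathsf{fc},\mathsf{ns},\mathsf{root},F\})$ over a one-letter alphabet.*

The reductions in [2, 6] spread a configuration over the leaves of a subtree. They must therefore exclude conflicting copies of a tape cell, which a positive query over $\mathsf{child}$ and $\mathsf{desc}$ cannot do on unranked trees.

We instead store the computation history on the path from the root, where it is unambiguous, and use side branches only as counters. This adapts the idea behind the simulation of alternating space by alternating auxiliary pushdown automata, due to Ladner, Lipton and Stockmeyer [11]. In (a), counters are compared through distances to a common ancestor. This device comes from [2] and is also used in [6]; related ones appear in [4, 10]. Part (b) has no $\mathsf{child}$-chains and needs a different test. It uses a pattern with two possible placements, in the spirit of the clause gadgets of [8].

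For containment, the second query can take over the role of $\mathsf{root}$.

**Corollary 2.** *For every far axis $F$, the QCP is 2EXPTIME-hard for Boolean mDatalog$(\tau_u\cup\{F\})$ and for Boolean mDatalog$(\tau_o\cup\{F\})$.*

The next theorem shows that only critical atoms can cause the second exponential.

**Theorem 3.** *An mDatalog$(\tau_{\rm all})$-query of size $n$ and far-width at most $k$ can be translated into an equivalent mDatalog$(\tau_{GK}^{\mathsf{child}})$-query in time $n^{O(k+1)}$. Consequently, QCP instances of size $n$ whose queries have far-width at most $k$ can be decided in time $2^{n^{O(k+1)}}$. The hidden constants are absolute.*

*Proof (outline).* The translation has three steps.

1. A rule body whose variables range over one list of siblings is a system of difference constraints. We evaluate each strongly connected part by a small monotone circuit and combine the parts using least and greatest solutions.
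2. A body without critical atoms decomposes into a forest of such systems.
3. A body with $k$ critical atoms is handled by listing the $n^{O(k)}$ relevant placements of their endpoints.

The circuit in Step 1 unrolls arc consistency, which Gottlob, Koch and Schulz [8], following [9], use to evaluate conjunctive queries over these axes. Step 2 extends the elimination of $\mathsf{child}$ in [7]. Step 3 replaces the exponential rewriting into acyclic queries of [8], on which [5] relies. ∎

Thus the QCP is in EXPTIME for every fixed far-width. The dependence on $k$ is optimal up to a constant factor.

**Theorem 4.** *There is an $\varepsilon>0$ such that, for every $k\ge4$ and every far axis $F$, no deterministic algorithm decides emptiness of Boolean mDatalog$(\{\mathsf{child},F\})$-queries of far-width at most $k$ in time $O(2^{n^{\varepsilon k}})$. Hence the same holds for their QCP.*

Finally, we obtain the classification.

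**Corollary 5.** *Let $\tau$ be admissible. The QCP for mDatalog$(\tau)$ is EXPTIME-complete if $\tau$ has no far axis, and 2EXPTIME-complete otherwise. In the latter case, emptiness is 2EXPTIME-complete as well, provided that $\tau$ contains $\mathsf{child}$ or $\mathsf{root}$.*

*Proof.* The upper bounds are Theorem 3 with $k=0$ and with $k\le n$. The lower bounds are (K1), Corollary 2 and Theorem 1. ∎

**Open Question.** Theorem 1(b) uses the predicate $\mathsf{root}$. Is emptiness also 2EXPTIME-hard for the schema $\{\mathsf{fc},\mathsf{ns},\mathsf{desc}\}$?

# APPENDIX

* Appendix A proves Theorem 1.
* Appendix B derives Corollary 2 and Theorem 4.
* Appendix C proves Theorem 3 for far-width 0.
* Appendix D extends this to arbitrary far-width.

## A 2EXPTIME-Hardness: Proof of Theorem 1

We use one-tape alternating machines in the following normal form, which needs no extra space. Each state is deterministic, existential or universal. A deterministic state has exactly one transition for each scanned symbol. An existential or universal state $q$ has a possibly empty set $\delta(q)$ of next states, and its steps change only the state.

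The *accepting* configurations form the least set that contains

* every deterministic or existential configuration with some successor in the set, and
* every universal configuration with all its successors in the set.

All our lower bounds come from the following proposition.

**Proposition 6.** *There is an absolute constant $c_0$ with the following property. Fix a machine $M$ and a far axis $F$. Suppose we are given an input $a_1\cdots a_m$, $m\ge1$, and integers $\kappa,\ell\geq1$ such that $N:=2^{\kappa\ell}\ge m+2$ and $M$ stays within the first $N-1$ cells on this input. Then in time $O_M((m+\kappa+2^\ell)^{c_0})$ we can construct*

*(a) a Boolean mDatalog$(\{\mathsf{child},F\})$-query over three letters, with at most $4\kappa$ far atoms per rule, and*

*(b) a Boolean mDatalog$(\{\mathsf{fc},\mathsf{ns},\mathsf{root},F\})$-query without label predicates,*

*each of which is non-empty if and only if $M$ accepts the input.*

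Theorem 1 follows. By (K3), a language in 2EXPTIME is accepted by an alternating machine using $2^{f(m)}+1$ cells. Take $\ell=1$ and $\kappa=f(m)+1$. This gives polynomial reductions to non-emptiness, and 2EXPTIME is closed under complement.

For the rest of this appendix, put $L=\kappa\ell$ and $\beta=2^\ell$. An object is *small* if it can be built in time polynomial in $m+\kappa+\beta$, with a degree independent of $M$.

### A.1 Simulating the machine on the infinite binary tree

We first work in the structure $\mathfrak B$ with domain $\{0,1\}^*$. Here $\mathsf{root}$ holds for the empty word, $\mathsf{succ}_b=\{(p,pb):p\in\{0,1\}^*\}$ for $b\in\{0,1\}$, $\mathsf{child}=\mathsf{succ}_0\cup\mathsf{succ}_1$, and $\mathsf{desc}$ is the proper prefix relation $\prec$.

We use three abbreviations in rule bodies, each with fresh intermediate variables. For a fixed word $p$, "$y=xp$" is a chain of $\mathsf{succ}$-atoms spelling $p$, and "$xp\prec y$" is such a chain followed by one $\mathsf{desc}$-atom. Further, $\mathsf{child}^d(x,y)$ is a chain of $d$ $\mathsf{child}$-atoms.

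A language with a small finite automaton can be used as a unary predicate. Indeed, take one predicate $X_q$ per state, the rule $X_q(x)\leftarrow\mathsf{root}(x)$ for the initial state, and the rule $X_{q'}(y)\leftarrow X_q(x),\mathsf{succ}_b(x,y)$ for each transition $(q,b,q')$. Then take the union over the final states.

**Histories.** Let $\Gamma$ be the tape alphabet, with blank $\square$. Let $\Delta$ consist of the letters of $\Gamma$, the pairs $(q,a)$ of a state and a letter, and a separator $\#$. A configuration is written as $\#$ followed by $N-1$ cells. A *history* is a word $\square C_0\cdots C_t$, where $C_0$ is the initial configuration and each $C_{i+1}$ is a successor of $C_i$.

For $\gamma=\gamma_1\gamma_2\gamma_3\in\Delta^3$, define the set $\mathrm{next}(\gamma)$ of possible new contents of the middle position.

* If $\gamma_2=(q,a)$ with $q$ existential or universal, it is $\{(q',a):q'\in\delta(q)\}$.
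* If $\gamma_2=\#$, it is $\{\#\}$.
* Otherwise it is the singleton prescribed by $M$. The middle cell changes only if a head in a deterministic state is on it or moves onto it. For triples with several heads, choose any singleton.

Call $\gamma$ *universal* if $\gamma_2$ contains a universal state.

**Encoding.** Fix an injective code $a\mapsto\bar a$ from $\Delta$ to binary words of a common length $r$ that all begin with $0$. For $0\le c<N$, obtain $\mathrm{enc}(c)$ from the $L$-bit expansion of $c$, most significant bit first, by replacing $0$ with $01$ and $1$ with $10$. For $w=w_1\cdots w_t\in\Delta^*$, put
$$\langle w\rangle=0^\beta\,\bar w_1\cdots\bar w_t,\qquad [w,c]=\langle w\rangle\,1\,\mathrm{enc}(c).$$
Call the words $\langle w\rangle$ *stack words*. Since code words begin with $0$, parsing is unique:

> **(P)** No stack word has a prefix $\langle w\rangle1$. If $\langle w\rangle1$ and $\langle w'\rangle1$ are prefixes of the same word, then $w=w'$.

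Let $q_0$ be the initial state and $\gamma_0=\square\,\#\,(q_0,a_1)$. The following languages have small automata:
$$\begin{aligned}
\mathit{Stack}&=\{\langle w\rangle:w\in\Delta^*\},\\
\mathit{Zero}_\gamma&=\{[w,0]:w\in\Delta^*\gamma\},\\
\mathit{Init}&=\{\langle\gamma_0a_2\cdots a_m\square^t\rangle:t\ge0\}.
\end{aligned}$$

For $a\in\Delta$ and $0\le j<L$, Section A.2 gives small conjunctions of atoms $\mathit{Step}_{a,j}(x,y)$ that define in $\mathfrak B$ the relation
$$\big\{([wa,c+1],[w,c]) : w\in\Delta^*,\ \text{the $L$-bit expansion of $c$ ends in }01^j\big\}.\tag{$*$}$$
Variables other than $x,y$ are read existentially.

**The program.** For all $\gamma\in\Delta^3$, $a\in\Delta$ and $j<L$, take the rules
$$\begin{aligned}
\mathit{Count}_\gamma(x)&\leftarrow\mathit{Zero}_\gamma(x),\\
\mathit{Count}_\gamma(x)&\leftarrow\mathit{Step}_{a,j}(x,y),\ \mathit{Count}_\gamma(y),\\
\mathit{Back}_\gamma(s)&\leftarrow\mathit{Stack}(s),\ x=s\,1\,\mathrm{enc}(N-2),\ \mathit{Count}_\gamma(x).
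\end{aligned}$$
For non-universal $\gamma$ and each $a\in\mathrm{next}(\gamma)$, add
$$\mathit{Win}(s)\leftarrow\mathit{Back}_\gamma(s),\ s'=s\bar a,\ \mathit{Win}(s').$$
For universal $\gamma$, add
$$\mathit{Win}(s)\leftarrow\mathit{Back}_\gamma(s),\ \bigwedge_{a\in\mathrm{next}(\gamma)}\big(s_a=s\bar a,\ \mathit{Win}(s_a)\big).$$
The query predicate is defined by
$$\mathit{Ans}(z)\leftarrow\mathsf{root}(z),\ \mathit{Init}(s),\ \mathit{Back}_{\gamma_0}(s),\ \mathit{Win}(s).$$

**Lemma 7.** *The program derives $\mathit{Ans}$ at the root of $\mathfrak B$ if and only if $M$ accepts.*

*Proof.* By $(*)$ and induction on $c$, $\mathit{Count}_\gamma([w,c])$ is derived exactly if $w\in\Delta^*\gamma\Delta^c$. Hence $\mathit{Back}_\gamma(\langle w\rangle)$ is derived exactly if $w\in\Delta^*\gamma\Delta^{N-2}$. For $|w|\ge N+1$ this holds for precisely one $\gamma$: the triple centred $N$ positions before position $|w|+1$.

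Let $w$ be a history ending in $C$. Read from head to body, the rules for $\mathit{Win}$ extend $w$ letter by letter. Each of the next $N$ letters is taken from $\mathrm{next}(\gamma)$, where $\gamma$ is centred at the corresponding position of $C$. There is exactly one continuation, except at the head position when the state is existential or universal. There the rules require one continuation or all continuations, respectively.

So $\mathit{Win}(\langle w\rangle)$ is derived precisely from the facts $\mathit{Win}(\langle wC'\rangle)$, for some successor $C'$ if $C$ is not universal, and for all successors if it is. It follows that $\mathit{Win}(\langle w\rangle)$ is derived if and only if $C$ is accepting. One direction is by induction on the derivation, the other by induction on the definition of acceptance.

Finally, $\gamma_0$ occurs in $\gamma_0a_2\cdots a_m\square^t$ only at the beginning. Thus $\mathit{Init}(s)$ and $\mathit{Back}_{\gamma_0}(s)$ hold together exactly for $s=\langle\square C_0\rangle$. ∎

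### A.2 Two ways to increment a counter

Let $\mathit{Old}_j$ and $\mathit{New}_j$ be the sets of words $[w,c]$ in which the expansion of $c$ ends in $01^j$ and in $10^j$, respectively. They have small automata. Both versions of $\mathit{Step}_{a,j}$ contain
$$\mathit{Stack}(s),\quad\mathit{New}_j(x),\quad\mathit{Old}_j(y),$$
together with atoms saying that $x$ extends $s\bar a1$ and that $y$ extends $s1$. By (P), these conditions mean that
$$s=\langle w\rangle,\qquad x=[wa,c'],\qquad y=[w,c]$$
for some $w$ and some $c',c$ with the stated endings. It remains to express that $c$ and $c'$ have the same leading $L-j-1$ bits.

**Lemma 8.** *The relation $(*)$ has a small definition with $2\kappa$ $\mathsf{desc}$-atoms.*

*Proof.* Express the two prefix conditions by
$$x'=s\bar a1,\quad\mathsf{child}^{2L}(x',x),\qquad y'=s1,\quad\mathsf{child}^{2L}(y',y).$$
For $0\le i<\kappa$, let $d_i(c)$ be the $i$-th base-$\beta$ digit of $\lfloor c/2^{j+1}\rfloor$. Put
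$$\mathit{Mark}_{j,i}=\{[w,c]\,0^{1+d_i(c)}:w\in\Delta^*,\ 0\le c<N\}.$$
This language has a small automaton, which stores one digit and then counts down. With $D=2L+1+\beta$, add for each $i$ the atoms
$$\begin{gathered}
\mathsf{desc}(x,u_i),\quad\mathit{Mark}_{j,i}(u_i),\quad\mathsf{child}^{D+r}(z_i,u_i),\\
\mathsf{desc}(y,v_i),\quad\mathit{Mark}_{j,i}(v_i),\quad\mathsf{child}^{D}(z_i,v_i).
\end{gathered}$$
By (P), necessarily $u_i=x0^{1+d_i(c')}$ and $v_i=y0^{1+d_i(c)}$. The two chains then say that $z_i$ is the prefix of $u_i$ of length $|s|+1+d_i(c')-\beta$, and the prefix of $v_i$ of length $|s|+1+d_i(c)-\beta$.

Since $|s|\ge\beta$, both lengths lie between $1$ and $|s|$. So both prefixes exist and are prefixes of $s$. Hence a suitable $z_i$ exists exactly if $d_i(c')=d_i(c)$. ∎

**Lemma 9.** *The relation $(*)$ has a small definition without $\mathsf{child}$.*

*Proof.* Express the prefix conditions by $s\bar a1\prec x$ and $s1\prec y$. Write $X=\mathrm{enc}(c')$ and $Y=\mathrm{enc}(c)$. The words $01$ and $10$ are incomparable in the coordinatewise order. It therefore suffices to express $X_i\le Y_i$ for each $1\le i\le2(L-j-1)$. Note that such an $i$ is less than $2L$.

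The language
$$A_i=\mathit{Stack}\cup\{\langle w\rangle1p:w\in\Delta^*,\ p\in\{0,1\}^{i-1}\}$$
has a small automaton. Using fresh variables $z,z',t$ for each $i$, add
$$A_i(z),\quad A_i(z'),\quad z0\prec x,\quad z1\prec t,\quad z'0\prec t,\quad z'1\prec y.$$
We claim that these atoms can be satisfied exactly if $X_i=0$ or $Y_i=1$. Observe that $x$ extends $s0$ and $y$ extends $s1$, so $s$ is the longest common prefix of $x$ and $y$.

Suppose that the atoms hold. Then $z$ and $z'$ are prefixes of $t$. They are distinct, since different letters follow them in $t$.

* Suppose $z\prec z'$. Then $z1$ is a prefix of $z'$ and hence of $y$, while $z0\prec x$. So $z=s$. By (P), $z'=s1Y_1\cdots Y_{i-1}$, and $z'1\prec y$ gives $Y_i=1$.
* Suppose $z'\prec z$. Symmetrically, $z'=s$. The only stack word that is a prefix of $x$ and longer than $s$ is $s\bar a$. It is followed in $x$ by $1$, so it is not $z$. By (P), $z=s\bar a1X_1\cdots X_{i-1}$, and $z0\prec x$ gives $X_i=0$.

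Conversely, if $Y_i=1$, take $z=s$, $z'=s1Y_1\cdots Y_{i-1}$ and $t=z'00$. If $X_i=0$, take $z'=s$, $z=s\bar a1X_1\cdots X_{i-1}$ and $t=z10$. ∎

### A.3 Returning to finite unranked trees: Proof of Proposition 6

For (a), take the program that uses Lemma 8, and the alphabet $\{0,1,\triangleright\}$. Define $\mathit{Bit}$ as the union of $\mathsf{label}_0$ and $\mathsf{label}_1$. For (b), take the program that uses Lemma 9. Let $\mathit{Ch}_i(x,y)$ be a chain of one $\mathsf{fc}$-atom and $i-1$ $\mathsf{ns}$-atoms, saying that $y$ is the $i$-th child of $x$.

Replace all atoms simultaneously according to the table, where $e,e'$ are fresh variables.

| Atom | Replacement in (a) | Replacement in (b) |
|---|---|---|
| $\mathsf{root}(x)$ | $\mathsf{label}_\triangleright(x)$ | unchanged |
| $\mathsf{succ}_b(x,y)$ | $\mathsf{child}(x,y),\mathsf{label}_b(y)$ | $\mathit{Ch}_{2+b}(x,y)$ |
| $\mathsf{child}(x,y)$ | $\mathsf{child}(x,y),\mathit{Bit}(y)$ | does not occur |
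| $\mathsf{desc}(x,y)$, if $F=\mathsf{desc}$ | unchanged | unchanged |
| $\mathsf{desc}(x,y)$, if $F=\mathsf{dos}$ | $\mathsf{child}(x,e),\mathsf{dos}(e,y)$ | $\mathsf{ns}(y,e),\mathsf{dos}(x,y),\mathsf{dos}(x,e)$ |
| $\mathsf{desc}(x,y)$, if $F\in\{\mathsf{foll},\mathsf{doc}\}$ | $\mathsf{child}(x,e),\mathsf{child}(x,e'),F(e,y),F(y,e')$ | $\mathit{Ch}_1(x,e),\mathit{Ch}_4(x,e'),F(e,y),F(y,e')$ |

Both queries are small, and the query in (a) has at most $4\kappa$ far atoms per rule.

**If $M$ accepts, both queries are non-empty.** The derivation given by Lemma 7 is finite, so it uses only words of length at most some $d$. Take the tree of all binary words of length at most $d$, with $p0$ to the left of $p1$. Give each of its nodes a new first child and a new last child.

For (a), label the root and the new nodes by $\triangleright$, and every other node by its last bit. Whenever an atom holds in $\mathfrak B$ for words of length at most $d$, its replacement holds in this tree. So the derivation carries over.

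**If one of the queries accepts a tree $T$, then $M$ accepts.** In every tree, each replacement of $\mathsf{desc}(x,y)$ implies $\mathsf{desc}(x,y)$. For the last row, this is because $\mathsf{foll}\subseteq\mathsf{doc}$ and the descendants of $x$ form an interval of the document order. We may therefore assume that $F=\mathsf{desc}$.

We give a map $h:T\to\mathfrak B$ that sends the extensional atoms of each rule application in $T$ to true atoms of the original rule. By induction, $h$ then maps derived facts of the original predicates to derived facts, and Lemma 7 applies.

For (b), map the root to the empty word. For a node $v$ with parent $u$, put $h(v)=h(u)0$ if $v$ is a second child, and $h(v)=h(u)1$ otherwise. This map preserves $\mathsf{root}$ and $\mathsf{desc}$, and sends $\mathit{Ch}_{2+b}$ into $\mathsf{succ}_b$.

For (a), map the root and all $\triangleright$-labeled nodes to the empty word. For any other node $v$, with parent $u$ and label $b$, put $h(v)=h(u)b$. This handles the first three rows of the table.

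The only remaining atoms are $\mathsf{desc}(x,u_i)$ and $\mathsf{desc}(y,v_i)$ from Lemma 8. In an application of that rule in $T$, the chains from $s$ to $x$ and from $s$ to $y$ start with children labeled $0$ and $1$. So $u_i$ and $v_i$ lie below different children of $s$. Their common ancestor $z_i$ is therefore $s$ or an ancestor of $s$.

Hence the path from $x$ to $u_i$ is part of the chain from $z_i$ to $u_i$. All nodes of that chain after $z_i$ satisfy $\mathit{Bit}$, so $h(x)\prec h(u_i)$. In the same way, $h(y)\prec h(v_i)$. ∎

## B Further Lower Bounds: Proofs of Corollary 2 and Theorem 4

**Proof of Corollary 2.** For $\tau_u\cup\{F\}$, use Theorem 1(a) and an empty query $Q_2$.

For $\tau_o\cup\{F\}$, let $Q$ be the query from Proposition 6(b), and use the alphabet $\{\triangleright,\bullet\}$. Obtain $Q_1$ from $Q$ by replacing $\mathsf{root}$ with $\mathsf{label}_\triangleright$. Let $Q_2$ consist of the rules
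$$\mathit{Bad}(z)\leftarrow\mathsf{label}_\alpha(z),\ R(y,x),\ \mathsf{label}_\triangleright(x)\qquad(\alpha\in\{\triangleright,\bullet\},\ R\in\{\mathsf{fc},\mathsf{ns}\}).$$
Thus $Q_2$ accepts a tree exactly if some non-root node is labeled $\triangleright$.

If $Q$ accepts a tree, label its root $\triangleright$ and all other nodes $\bullet$. This witnesses $Q_1\not\subseteq Q_2$. Conversely, suppose that $Q_1$ accepts a tree and $Q_2$ does not. Then $\mathsf{label}_\triangleright\subseteq\mathsf{root}$ in that tree, so $Q$ accepts it by monotonicity. Hence $Q$ is empty if and only if $Q_1\subseteq Q_2$. ∎

**Proof of Theorem 4.** Put $\varepsilon=1/(32c_0)$, with $c_0$ from Proposition 6. Fix $k\ge4$ and let $\kappa=\lfloor k/4\rfloor$, so that $4\kappa\le k\le8\kappa$. By the time hierarchy theorem, some language $A\in\mathrm{DTIME}(2^{m^\kappa})$ cannot be decided in time $O(2^{m^{\kappa/2}})$. By (K3), an alternating machine accepts $A$ using $m^\kappa+1$ cells.

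For an input of length $m\geq 1$, choose the least $\ell$ with $2^\ell\ge m+2$. Then $2^{\kappa\ell}-1\ge m^\kappa+1$ and $2^\ell=O(m)$. In time $O(m^{c_0})$, Proposition 6(a) yields a query of far-width at most $k$ and size $n=O(m^{c_0})$ that is non-empty exactly if the input lies in $A$.

We have $n^{\varepsilon k}=O(m^{\kappa/4})$. An emptiness test running in time $O(2^{n^{\varepsilon k}})$ would therefore decide $A$ in time $O(2^{m^{\kappa/2}})$, a contradiction. ∎

## C EXPTIME-Membership: Proof of Theorem 3 for Far-Width 0

### C.1 Patterns and modules

A *pattern* $\varphi(x)$ is a conjunction of unary atoms and axis atoms over a finite set of variables. The variable $x$ is distinguished, and the others are existentially quantified. We regard the unary predicates of $\varphi$ as *inputs*.

A *module* for $\varphi$ is a monadic program over $\tau_{GK}^{\mathsf{child}}$ and the inputs, with fresh head predicates, one of which is the *output*. For every tree and every interpretation of the inputs, the output must be the set of nodes satisfying $\varphi$. We use the same word for programs computing other operations on the inputs.

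Modules can be composed, and finite unions and intersections have modules. The set of all nodes is computed by $X(x)\leftarrow\mathsf{root}(x)$ and $X(x)\leftarrow\mathsf{child}(y,x)$.

**Lemma 10.** *Replace each rule $H(x)\leftarrow\varphi$ of a query by a module for $\varphi(x)$, with output $X_\varphi$, and the rule $H(x)\leftarrow X_\varphi(x)$. The resulting query is equivalent to the original one.*

*Proof.* The least model of the old program, extended by the values that the modules compute from it, is a model of the new program. Conversely, in every model of the new program, $X_\varphi$ contains all nodes that satisfy $\varphi$ in that model. So its restriction is a model of the old program. The two least models therefore agree on the old predicates. ∎

It thus suffices to construct modules.

**Lemma 11.** *For every axis $R$, the patterns $R(x,y),Y(y)$ and $R(y,x),Y(y)$ have modules of constant size.*

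*Proof.* For $\mathsf{fc}$, $\mathsf{ns}$ and $\mathsf{child}$, one rule suffices. For $\mathsf{desc}(x,y),Y(y)$, use $X(x)\leftarrow\mathsf{child}(x,y),Y(y)$ and $X(x)\leftarrow\mathsf{child}(x,y),X(y)$. The converse direction and $\mathsf{ns}^+$ are treated in the same way. The reflexive closures require a union with $Y$. The axes $\mathsf{foll}$ and $\mathsf{doc}$ are obtained by composition and union from their definitions. ∎

A *sibling list* is the list of children of a node, or the root by itself. A *sibling pattern* uses only the axes $\mathsf{ns},\mathsf{ns}^+,\mathsf{ns}^*$, and additionally requires all its variables to lie in one sibling list.

**Lemma 12.** *Let $\varphi(x)$ consist of variable-disjoint blocks, each a pattern or a sibling pattern, and of binary atoms between blocks that form a forest on the blocks. Then a module for $\varphi$ can be assembled from $O(\|\varphi\|)$ rules and one module per block. For this purpose, each block receives a distinguished variable and at most one extra unary atom per incident forest edge.*

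*Proof.* Root each tree of the forest, choosing the block of $x$ as one of the roots. In that block, distinguish $x$. In the other root blocks, distinguish any variable. In a non-root block, distinguish the endpoint of the atom leading to its parent.

Process the blocks from the leaves upwards. Suppose that $Y$ is the output for a block together with its descendants. Applying Lemma 11 to $Y$ and the atom leading to the parent gives a unary predicate. Add it as an atom on the other endpoint. This preserves the meaning, because the subtree has no other connection to the remaining variables.

If $X_0,\dots,X_t$ are the outputs of the root blocks, where $X_0$ belongs to $x$, finish with the rule $X(x)\leftarrow X_0(x),X_1(y_1),\dots,X_t(y_t)$. ∎

### C.2 Step 1: One list of siblings

**Lemma 13.** *A module for a sibling pattern can be constructed in polynomial time.*

*Proof.* Let $\varphi(x)$ have variable set $V$, with $|V|=v$. We argue within an arbitrary sibling list and identify its nodes with their positions. The rules that we construct do not depend on the list.

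Write an arc $y\xrightarrow{c}z$ for the constraint $g(y)+c\le g(z)$. Then

* $\mathsf{ns}^*(y,z)$ gives the arc $y\xrightarrow{0}z$,
* $\mathsf{ns}^+(y,z)$ gives the arc $y\xrightarrow{1}z$, and
* $\mathsf{ns}(y,z)$ gives the arcs $y\xrightarrow{1}z$ and $z\xrightarrow{-1}y$.

A *solution on* $U\subseteq V$ assigns positions to the variables of $U$ so that all unary atoms and all arcs within $U$ are satisfied. We use the following merging property.

> **(M)** If $g_1,\dots,g_t$ are solutions on predecessor-closed sets $U_1,\dots,U_t$, then $g(u)=\min\{g_i(u):u\in U_i\}$ is a solution on their union. The same holds for successor-closed sets and maxima.

Unary atoms are preserved because each value of $g$ is a value of some $g_i$. For an arc $y\xrightarrow{c}z$, choose $i$ with $g(z)=g_i(z)$. Then $y\in U_i$ and $g(y)+c\le g_i(y)+c\le g(z)$. The second assertion is symmetric.

*Strongly connected components.* Let $C$ be a strongly connected component, possibly with extra unary atoms, and let $y\in C$. We construct a module for the set $\{g(y):g\text{ is a solution on }C\}$.

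All weights are at least $-1$, and any two variables of $C$ are joined in both directions by paths of fewer than $v$ arcs. So every solution on $C$ satisfies $|g(u)-g(y)|<v$ for all $u\in C$.

For $u\in C$ and $|d|<v$, let $S^0_{u,d}$ be the set of positions $p$ such that position $p+d$ exists and satisfies the unary atoms of $u$. As an exception, put $S^0_{y,d}=\emptyset$ for $d\ne0$. These sets are computed by $\mathsf{ns}$-chains. For $i<I:=2v^2$, put
$$S^{i+1}_{u,d}=S^i_{u,d}\ \cap\bigcap_{\substack{u'\xrightarrow{c}u\\ u'\in C}}\ \ \bigcup_{\substack{|d'|<v\\ d'+c\le d}}S^i_{u',d'}.$$
The output is $\bigcap_{u\in C}\bigcup_{|d|<v}S^I_{u,d}$. This is a module of polynomial size.

If $g$ is a solution with $g(y)=p$, then $p\in S^i_{u,g(u)-p}$ for all $u$ and $i$, by induction on $i$. So $p$ lies in the output.

Conversely, let $p$ lie in the output. The sets $\{(u,d):p\in S^i_{u,d}\}$ decrease with $i$, each determines the next, and they have fewer than $I$ elements. They are therefore stable at stage $I$. Let $d_u$ be least with $p\in S^I_{u,d_u}$. For an arc $u'\xrightarrow{c}u$ within $C$, stability gives a $d'$ with $p\in S^I_{u',d'}$ and $d'+c\le d_u$. Hence $d_{u'}+c\le d_u$. So $g(u)=p+d_u$ is a solution, and $g(y)=p$.

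*Predecessors and successors.* Let $\mathrm{Past}(y)$ be the set of variables from which $y$ is reachable, and $\mathrm{Fut}(y)$ the set of variables reachable from $y$. Both contain $y$. Define
$$\begin{aligned}
\mathit{Left}_y&=\{g(y):g\text{ is a solution on }\mathrm{Past}(y)\},\\
\mathit{Right}_y&=\{g(y):g\text{ is a solution on }\mathrm{Fut}(y)\}.
\end{aligned}$$
Let $g$ be a solution on a component $C$.

* Call $g$ *left-supported* if for every arc $z\xrightarrow{c}u$ entering $C$, some $p\in\mathit{Left}_z$ satisfies $p+c\le g(u)$.
* Call $g$ *right-supported* if for every arc $u\xrightarrow{c}z$ leaving $C$, some $p\in\mathit{Right}_z$ satisfies $g(u)+c\le p$.

Arcs between different components come from $\mathsf{ns}^+$- or $\mathsf{ns}^*$-atoms. By Lemma 11, each support condition is thus a unary condition on $u$, computed from $\mathit{Left}_z$ or $\mathit{Right}_z$.

For $y\in C$ we have
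$$\mathit{Left}_y=\{g(y):g\text{ is a left-supported solution on }C\}.$$
The inclusion from left to right follows by restricting a solution. For the converse, choose for each entering arc $z\xrightarrow{c}u$ a solution on $\mathrm{Past}(z)$ witnessing its support. By (M), their minimum is a solution on $\mathrm{Past}(y)\setminus C$. Taking minima keeps the entering arcs satisfied, and no arc leads from $C$ to $\mathrm{Past}(y)\setminus C$. Together with $g$, we obtain a solution on $\mathrm{Past}(y)$.

So all sets $\mathit{Left}_y$ can be computed in topological order, with one component module per variable. The sets $\mathit{Right}_y$ are computed symmetrically.

*The whole pattern.* Let $C$ be the component of $x$. We claim that a position $p$ satisfies $\varphi$ if and only if

1. every set $\mathit{Left}_y$ is non-empty in this sibling list, and
2. $p=g(x)$ for a solution $g$ on $C$ that is both left- and right-supported.

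Necessity follows by restriction. For sufficiency, condition 1 and (M) give a solution $g_0$ on all of $V$. Put $B=V\setminus\mathrm{Fut}(x)$ and $A=\mathrm{Fut}(x)\setminus C$. Then $B$ is predecessor-closed and $A$ is successor-closed.

On $B$, take the minimum of $g_0|_B$ and the solutions witnessing left support. On $A$, take the maximum of $g_0|_A$ and the solutions witnessing right support. On $C$, take $g$. By (M), we have a solution on each of the three sets.

Arcs from $B$ to $C$ and from $C$ to $A$ hold by the support conditions. Arcs from $B$ to $A$ hold because they hold for $g_0$, and values have only decreased on $B$ and increased on $A$. There are no other arcs between the three sets. This proves the claim.

Condition 1 is computed by Lemma 11, using $\mathsf{ns}^*$ in both directions. Condition 2 needs one more component module. ∎

### C.3 Step 2: Patterns without critical atoms

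**Lemma 14.** *A module for a pattern without critical atoms can be constructed in polynomial time.*

*Proof.* Take the connected components of the near atoms as blocks. No far atom lies on a cycle, so the far atoms form a forest on these blocks. By Lemma 12, we may assume that the pattern has only near atoms.

Replace each atom $\mathsf{fc}(y,z)$ by $\mathsf{child}(y,z),\mathit{First}(z)$, where $\mathit{First}$ is defined by $\mathit{First}(z)\leftarrow\mathsf{fc}(y,z)$. Let $\sim$ be the least equivalence relation with $y\sim z$ whenever

* an $\mathsf{ns}$-, $\mathsf{ns}^+$- or $\mathsf{ns}^*$-atom joins $y$ and $z$, or
* there are atoms $\mathsf{child}(u,y)$ and $\mathsf{child}(u,z)$ with the same variable $u$.

Every satisfying assignment maps each class into one sibling list. If there are atoms $\mathsf{child}(u,y)$ and $\mathsf{child}(u',z)$ with $y\sim z$ and distinct variables $u,u'$, we may therefore identify $u$ with $u'$. Do this repeatedly, recomputing $\sim$ each time. Each round removes a variable.

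Afterwards, all $\mathsf{child}$-atoms leading into a class $K$ start at one variable $u_K$. Whenever there is such an atom, draw one arc from the class of $u_K$ to $K$. Under a satisfying assignment, depth increases by one along each arc. So if there is a directed cycle, the pattern is unsatisfiable, and we output the empty set.

Otherwise the arcs form a forest, since all in-degrees are at most one. Keep just one $\mathsf{child}$-atom per arc, and regard each class as a sibling pattern. The omitted atoms are then implied, so the meaning is unchanged. Now apply Lemmas 12 and 13. ∎

Lemmas 10 and 14, together with (K2), prove Theorem 3 for $k=0$.

## D Eliminating Critical Atoms: Proof of Theorem 3

The following lemma provides Step 3.

**Lemma 15.** *A pattern $\varphi$ with $k\ge1$ far atoms can be transformed, in time $\|\varphi\|^{O(k)}$, into an equivalent disjunction of patterns of polynomial size without critical atoms.*

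*Proof.* Let $\varphi$ have $v$ variables. Let $E$ be the set of variables occurring in far atoms, so $|E|\le2k$. A *shape* consists of

* an ordered tree $S$ with fewer than $4k$ nodes,
* a map $\pi:E\to S$, and
* a length in $\{1,\dots,2v,\infty\}$ for each edge of $S$.

There are at most $4^{4k}(4k)^{2k}(2v+1)^{4k}=\|\varphi\|^{O(k)}$ shapes. Call a shape *valid* if the following two conditions hold.

**(V1)** For every far atom $R(e,e')$ of $\varphi$, the tree $S$ satisfies $R(\pi(e),\pi(e'))$.

**(V2)** If $e,e'\in E$ are connected by near atoms of $\varphi$, then the path between $\pi(e)$ and $\pi(e')$ in $S$ has no edge of length $\infty$.

For each valid shape $\sigma$, construct a pattern $\varphi_\sigma$ as follows.

1. Delete the far atoms of $\varphi$. Add the nodes of $S$ as variables, and identify each $e\in E$ with $\pi(e)$.
2. For each edge $(a,b)$ of finite length $d$, add the chain $\mathsf{child}^d(a,b)$. For each edge $(a,b)$ of length $\infty$, add $\mathsf{child}(a,a'),\mathsf{desc}(a',b)$ with a fresh variable $a'$. In both cases, call the first variable after $a$ the *entry* of the edge.
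3. For any two consecutive edges leaving a node of $S$, add an $\mathsf{ns}^+$-atom from the entry of the left edge to the entry of the right edge.

We verify that the disjunction of the patterns $\varphi_\sigma$ is as required.

*Each $\varphi_\sigma$ implies $\varphi$.* A satisfying assignment in a tree $T$ maps $S$ into $T$. This map preserves $\mathsf{desc}$ by item 2, and $\mathsf{foll}$ by items 2 and 3. Every far axis is a union of some of the relations $=$, $\mathsf{desc}$ and $\mathsf{foll}$. So the deleted atoms hold by (V1).

*Every assignment $g$ satisfying $\varphi$ extends to one satisfying some $\varphi_\sigma$.* Let $S$ be the closure of $g(E)$ under lowest common ancestors, with the ancestor relation and the left-to-right order inherited from $T$. It has at most $2|E|-1<4k$ nodes. Let $\pi=g|_E$. Give each edge of $S$ the length of the corresponding path in $T$ if that is at most $2v$, and length $\infty$ otherwise.

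Since $S$ is closed under lowest common ancestors, different edges leaving a node start with different children of that node in $T$. So the atoms of items 2 and 3 are satisfied along the actual paths. The far axes of $S$ are the restrictions of those of $T$, which gives (V1).

The endpoints of a near atom have distance at most $2$ in $T$. So variables connected by near atoms have distance less than $2v$. The path between them cannot contain a subpath of length greater than $2v$, which gives (V2).

*No $\varphi_\sigma$ has a critical atom.* Its only far atoms are the atoms $\mathsf{desc}(a',b)$ from item 2. Fix one, and let $S_b$ be the subtree of $S$ rooted at $b$. Let $W$ consist of

* the nodes of $S_b$,
* the auxiliary variables on edges of $S_b$, and
* the variables of $\varphi$ outside $E$ that are connected by near atoms of $\varphi$ to some $e\in E$ with $\pi(e)\in S_b$.

By (V2), no near atom inherited from $\varphi$ has exactly one endpoint in $W$. Among the added atoms, only $\mathsf{desc}(a',b)$ does; note that the entry $a'$ lies outside $W$. So this atom lies on no cycle. ∎

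**Proof of Theorem 3.** Consider a rule body with at most $k$ critical atoms. Remove its non-critical far atoms, and take the remaining connected components as blocks. The removed atoms lie on no cycle, so they form a forest on the blocks. Each block has at most $k$ far atoms.

By Lemma 12, it suffices to construct a module for each block, extended by some unary atoms. If the block has no far atom, use Lemma 14. Otherwise, apply Lemma 15, use Lemma 14 for each disjunct, and take the union of the outputs.

For all rules together, this takes time $n^{O(k+1)}$. By Lemma 10, we obtain an equivalent mDatalog$(\tau_{GK}^{\mathsf{child}})$-query. To decide containment, translate both queries and apply (K2) to the resulting instance of size $n^{O(k+1)}$. This takes time $2^{n^{O(k+1)}}$. ∎
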